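\documentclass[a4paper,USenglish,numberwithinsect]{lipics-v2021}

\nolinenumbers
\hideLIPIcs

\usepackage{xspace}

\newcommand{\OPT}{\text{\textup{OPT}}\xspace}
\newcommand{\ALG}{\text{\textup{ALG}}\xspace}

\title{A Short Analysis of Time-Local File Migration on Two Nodes}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Online algorithms}
\keywords{Online algorithms, temporal locality, file migration}

\begin{document}

\maketitle

\begin{abstract}
A time-local online algorithm sees nothing but the last $T$ requests. Pacut, Parham, Rybicki, Schmid, Suomela, and Tereshchenko gave such an algorithm for file migration on two nodes with migration cost $d\ge1$. It is $6$-competitive for $T\ge 6d$ and $(4+12d/T)$-competitive for shorter horizons. Their proof is a long case analysis.

In this work, we give a short proof. We end a phase as soon as each node has made $\lambda$ requests, where $\lambda\le d$ is the parameter of the algorithm. Every solution pays at least $\lambda$ for a complete phase. If $T\ge6\lambda-3$, the algorithm pays for at most $3\lambda$ requests and one round trip of the file per phase. This lowers the ratio from $6$ to $5$ for integer $d$ and $T\ge6d$.

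The same proof covers every horizon if the algorithm's window is shortened by two requests. A separate count handles the horizons $T=6\lambda-5$ and $T=6\lambda-4$ for the unmodified algorithm, which the earlier proof does not cover.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online algorithm may normally remember as much of the past as it likes. Pacut et al.~\cite{Pacut21,Pacut22} asked what can be achieved when each decision has to be recomputed from the $T$ latest requests. Such \emph{time-local} algorithms recover from a loss of state within $T$ steps. The price is that they do not even know their own previous decision.

The paper~\cite{Pacut21} has results on caching, on synthesis, and on algorithms with a clock, which we do not revisit. Its central case study is file migration on two nodes. Its main technical theorem, which has by far its longest proof, states that the \emph{Window Majority Algorithm} is competitive for this problem. In this work, we give a simpler proof of that theorem.

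\subsection{Model: File Migration and Time-Local Algorithms}
\label{ssec:model}

\subparagraph*{File Migration on Two Nodes.}
A file is stored at node $0$ or node $1$, initially at $0$. The input is a sequence $x_1,\dots,x_n\in\{0,1\}$. We call $x_t$ a \emph{$b$-request} if $x_t=b$, and we write $\bar b=1-b$. A request is free if the file is at the requesting node. Otherwise it is a \emph{mismatch} and costs $1$. After a request, the file may be moved at cost $d\ge1$. A \emph{segment} is a contiguous part of the input.

We write $\ALG$ and $\OPT$ for the online algorithm and an optimal offline solution, and also for their costs. The algorithm is \emph{$c$-competitive} if $\ALG\le c\cdot\OPT+\alpha$ on all inputs, where $\alpha$ does not depend on the input.

\subparagraph*{Time-Local Algorithms.}
A deterministic \emph{regular} time-local algorithm with \emph{horizon} $T$ is a fixed function that maps $(x_{t-T+1},\dots,x_t)$ to the location of the file after $x_t$. We call this location the \emph{output at time $t$}. We set $x_t=0$ for $t\le0$. Any other convention affects only the first $T$ outputs, and hence only $\alpha$.

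\subsection{Contributions}

We give a self-contained proof of the following result.

\begin{theorem}[{Pacut et al.~\cite[Theorems 2.5 and 8.4]{Pacut21}}]
\label{thm:main}
For every real $d\ge1$ and integer $T\ge1$, file migration on two nodes has a deterministic regular time-local algorithm with horizon $T$ that is $c$-competitive, where
\[
c=\begin{cases}
6 & \text{if } T\ge 6d,\\
4+12d/T & \text{if } 6\le T\le 6d,\\
4+2d & \text{if } 1\le T\le 6.
\end{cases}
\]
The Window Majority Algorithm with window length $3\lambda$, where $\lambda=\min\{\lceil T/6\rceil,d\}$, attains these ratios whenever it is well defined, that is, when $\lambda$ is an integer and $T\ge3$.
\end{theorem}

\subparagraph*{Phases Defined by the Input.}
The proof in~\cite[Section 8.2.1]{Pacut21} cuts the input where the algorithm moves the file. The pieces can be arbitrarily expensive, so they are subdivided and compared with each possible behavior of $\OPT$. This takes six lemmas, the last of which has eight cases, and separate arguments for the two ends of the input.

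We cut instead when both nodes have made $\lambda$ requests. Then $\OPT$ pays at least $\lambda$ per complete phase by construction, and two short lemmas bound the cost of the algorithm per phase by a constant. Neither lemma mentions $\OPT$.

\subparagraph*{A Better Ratio.}
The earlier analysis gives $\ALG\le(4+2d/\lambda)\OPT+6d$ for integers $1\le\lambda\le d$ with $T\ge6\lambda$. For the same algorithm, Theorem~\ref{thm:phase} gives $\ALG\le(3+2d/\lambda)\OPT+5d$, and it needs only $T\ge6\lambda-3$.

\subparagraph*{The Role of Rounding.}
The earlier proof uses the inequality $T\ge6\lambda$, which can fail because $\lambda$ is defined with a ceiling. We deal with this in two ways. Section~\ref{sec:algorithm} also allows windows of length $3\lambda-2$, which gives all ratios of Theorem~\ref{thm:main} for all $T$ and $d$ with no further argument. Section~\ref{sec:rounding} is needed only to keep the original window length when $T\in\{6\lambda-5,6\lambda-4\}$.

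\subsection{Prior Work on File Migration and Phase Arguments}

The model, the algorithm, and Theorem~\ref{thm:main} are due to Pacut et al.~\cite{Pacut21}, and we know of no other analysis of this algorithm. Two facts behind Lemma~\ref{lem:rises} also appear in their proof: reversing a window's majority takes $\lambda$ requests, and a window remains visible for a long time.

Our phases are borrowed from classic competitive analysis. For uniform metrical task systems, Borodin, Linial, and Saks~\cite{BLS92} end a phase once every state has accumulated a fixed cost. We use this partition with two states and threshold $\lambda$. The phases used for paging~\cite{ST85,BE98} are similar. What is new here is the observation that this partition also controls the cost of the Window Majority Algorithm.

With access to the full history, the optimal deterministic ratio on two nodes is $3$, as shown by Black and Sleator~\cite{BS89}. For short horizons $T\le d$, a lower bound of $2d/T$ is given in~\cite[Theorem 8.1]{Pacut21}. Colussi~\cite{Colussi12} bounds the history of algorithms for metrical task systems by restarting them, but these algorithms keep a state between requests. Our proofs use none of these results.

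\section{The Window Majority Algorithm}
\label{sec:algorithm}

Fix an integer $\lambda\ge1$ and $k\in\{\lambda-1,\lambda\}$, and assume that $w:=\lambda+2k\le T$. The algorithm of~\cite{Pacut21} is the case $k=\lambda$, $w=3\lambda$.

The \emph{window} at time $t$ is $W_t=(x_{t-w+1},\dots,x_t)$, and $s_t$ is its number of $1$-requests. We call $W_t$ a \emph{$b$-window} if it has at least $\lambda+k$ many $b$-requests, or equivalently at most $k$ many $\bar b$-requests. A window that is neither a $0$-window nor a $1$-window is \emph{neutral}. At time $t$, the $T-w+1$ windows $W_{t-T+w},\dots,W_t$ are \emph{visible}, and \ALG acts as follows.
\begin{description}
\item[Rule 1.] If the latest visible non-neutral window is a $b$-window, the output is $b$.
\item[Rule 2.] If all visible windows are neutral, the output is $0$.
\end{description}

\begin{theorem}
\label{thm:phase}
If $\lambda\le d$ and $T\ge3(\lambda+k-1)$, then on every input
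\[
\ALG\le(2\lambda+k+2d)\Bigl(\frac{\OPT}{\lambda}+1\Bigr).
\]
\end{theorem}

\subsection{Analysis of the Algorithm}

\subparagraph*{Counting Mismatches.}
While one node makes few requests, \ALG soon settles at the other.

\begin{lemma}
\label{lem:mismatches}
Let $S$ be a segment with fewer than $\lambda$ many $\bar b$-requests before its last request. Then \ALG has a mismatch on at most $\lambda+k$ of the $b$-requests in $S$.
\end{lemma}
\begin{proof}
Let $x_{t+1}$ be a $b$-request in $S$ other than the first $\lambda+k$. If $W_t$ lies inside $S$, it has at most $\lambda-1\le k$ many $\bar b$-requests. Otherwise it contains all of $S$ up to time $t$, and so it has at least $\lambda+k$ many $b$-requests. Either way $W_t$ is a $b$-window, and $x_{t+1}$ is free.
\end{proof}

\subparagraph*{Counting Migrations.}
We say that \ALG \emph{rises} at time $t$ if it outputs $0$ at time $t-1$ and $1$ at time $t$. Then $W_{t-1}$ is not a $1$-window. The $1$-window that decides the output at time $t$ must be $W_t$, since an older one would also have decided the output at time $t-1$. Hence
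\begin{equation}
\label{eq:rise}
s_t=\lambda+k\quad\text{and}\quad x_t=1\qquad\text{whenever \ALG rises at time } t.
\end{equation}
Suppose that \ALG rises at times $t<t'$. The output at time $t'-1$ is $0$, although $W_t$ is a $1$-window. Depending on which rule gave this output,
\begin{enumerate}[(i)]
\item some $W_v$ with $t<v<t'$ is a $0$-window, or
\item the $T-w+1$ windows visible at time $t'-1$ are all neutral and all come after $W_t$.
\end{enumerate}

\begin{lemma}
\label{lem:rises}
Let $T\ge3(\lambda+k-1)$. If \ALG rises at times $t<t'$, then $S=(x_t,\dots,x_{t'-1})$ contains at least $\lambda$ requests from each node.
\end{lemma}
\begin{proof}
In case (i), we have $s_t=s_{t'}=\lambda+k$ and $s_v\le k$. The count $s$ changes by at most $1$ per step, down only on a $0$-request and up only on a $1$-request. So $(x_{t+1},\dots,x_{t'})$ has at least $\lambda$ requests from each node. Since $x_t=x_{t'}$ by~\eqref{eq:rise}, the same holds for $S$.

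In case (ii), we have $|S|\ge T-w+2\ge2\lambda+k-1$. The last $2\lambda+k-1\le w$ requests of $S$ lie in the neutral window $W_{t'-1}$. At most $\lambda+k-1$ of them come from any one node, so at least $\lambda$ come from each.
\end{proof}

\subparagraph*{Phase Analysis.}
We scan the input from the left and end the current \emph{phase} as soon as it contains at least $\lambda$ requests from each node. This gives $N$ complete phases and at most one incomplete phase.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Within a complete phase, \OPT either moves the file and pays $d\ge\lambda$, or stays at one node and has at least $\lambda$ mismatches. Hence $N\le\OPT/\lambda$.

In every phase, some node $\bar b$ makes fewer than $\lambda$ requests before the last request of the phase. The phase therefore has at most $\lambda$ many $\bar b$-requests, and by Lemma~\ref{lem:mismatches}, \ALG has at most $2\lambda+k$ mismatches in it. By Lemma~\ref{lem:rises}, \ALG rises at most once in it.

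As \ALG starts at node $0$, charging $2d$ to each rise pays for all of its migrations. Thus $\ALG\le(2\lambda+k+2d)(N+1)$.
\end{proof}

\subsection{Choosing the Parameters}
\label{ssec:parameters}

\begin{corollary}
\label{cor:all}
Let $d\ge1$ and $T\ge1$. With $\lambda=\min\{\lceil T/6\rceil,\lfloor d\rfloor\}$ and $k=\lambda-1$, the competitive ratio of \ALG is at most $\max\{6,\,3+12d/T\}$. It is at most $\max\{5,\,3+12d/T\}$ if $d$ is an integer, and at most $2+2d$ if $T\le6$.
\end{corollary}
\begin{proof}
We have $T\ge6\lambda-5$, which is at least $w=3\lambda-2$ and at least $3(\lambda+k-1)=6\lambda-6$. Theorem~\ref{thm:phase} gives the ratio $3+(2d-1)/\lambda$. If $\lambda=\lceil T/6\rceil$, this is at most $3+12d/T$. If $\lambda=\lfloor d\rfloor$, it is below $6$ because $2d-1<2\lambda+1\le3\lambda$, and below $5$ when $\lambda=d$. If $T\le6$, then $\lambda=1$ and the ratio is $2+2d$.
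\end{proof}

Since $6\le4+12d/T$ for $T\le6d$, this proves the first assertion of Theorem~\ref{thm:main}. For the original parameters, Theorem~\ref{thm:phase} with $k=\lambda$ directly gives the following.

\begin{corollary}
\label{cor:original}
Let $k=\lambda=\min\{\lceil T/6\rceil,d\}$ be an integer, and let $T\ge6\lambda-3$. Then the competitive ratio of \ALG is at most $3+2d/\lambda\le\max\{5,\,3+12d/T\}$.
\end{corollary}

\section{The Two Remaining Horizons for the Original Window}
\label{sec:rounding}

In this section, $k=\lambda$. Corollary~\ref{cor:original} gives the second assertion of Theorem~\ref{thm:main} when $T\ge6\lambda-3$. This includes $3\le T\le6$, where $\lambda=1$. As $\lambda\le\lceil T/6\rceil$, it remains to consider $2\le\lambda\le d$ and $T\in\{6\lambda-5,6\lambda-4\}$, where $6<T<6d$. The next example shows why these horizons need their own argument.

\begin{example}
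Let $T=7$ and $\lambda=2$, and repeat the pattern $0110011$. After the first period, $s_t=4-x_{t+1}$, so \ALG outputs $0$ at time $t$ exactly when $x_t=x_{t+1}=1$. It moves the file four times per period, while staying at node $1$ costs $3$ per period. The ratio is therefore at least $4d/3$, which exceeds $4+2d/\lambda$ for $d>12$.
\end{example}

So the intermediate bound $4+2d/\lambda$ stated in~\cite[Section 8.2.1]{Pacut21} can fail when $\lambda$ is rounded up. The bound $4+12d/T$ of Theorem~\ref{thm:main} nevertheless holds. To see this, we replace Lemma~\ref{lem:rises} with a count summed over all windows.

\begin{theorem}
\label{thm:rounding}
If $2\le k=\lambda\le d$ and $6\lambda-5\le T\le6\lambda$, then $\ALG\le(4+12d/T)(\OPT+d)$.
\end{theorem}
\begin{proof}
Consider a maximal segment $S$ that \OPT serves from a single node $b$, and let $m$ be its number of $\bar b$-requests. The values $m+d$ sum to at most $\OPT+d$ over all such segments. Charging $2d$ to each rise as before, it suffices to show that \ALG is charged at most $(4+12d/T)(m+d)$ in $S$.

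Cut $S$ after every $\lambda$th $\bar b$-request. Lemma~\ref{lem:mismatches} applies to each of the at most $m/\lambda+1$ pieces, so \ALG has at most $m+2\lambda(m/\lambda+1)=3m+2\lambda$ mismatches in $S$. If \ALG does not rise in $S$, we are done. Otherwise, let it rise at times $t_0<\dots<t_r$ in $S$.

Let $a_j$ be the number of $\bar b$-requests in $W_j$. By~\eqref{eq:rise}, it has the same value $a\in\{\lambda,2\lambda\}$ at every rise. We claim that consecutive rises $t<t'$ satisfy
\begin{equation}
\label{eq:area}
a_{t+1}+\dots+a_{t'}\ge\lambda T/2.
\end{equation}
In case (i), $a_j$ crosses the interval $[\lambda,2\lambda]$ and returns, in steps of at most $1$. The sum includes each endpoint at least once and each inner integer at least twice, so it is at least $3\lambda^2\ge\lambda T/2$. In case (ii), each neutral window contributes at least $\lambda+1$, so the sum is at least $(T-3\lambda+1)(\lambda+1)+\lambda$. This exceeds $\lambda T/2$ by $5\lambda/2-4>0$ at $T=6\lambda-5$, and the difference grows with $T$. This proves~\eqref{eq:area}.

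Number the positions in a window $0,\dots,3\lambda-1$ from oldest to newest, and let $\Phi_j$ be the sum of the positions of the $\bar b$-requests in $W_j$. Sliding the window by one step gives
\[
a_j=3\lambda\cdot[x_j=\bar b]+\Phi_{j-1}-\Phi_j,
\]
where $[\cdot]$ is the indicator. Both $\Phi_{t_0}$ and $\Phi_{t_r}$ are sums of $a$ distinct positions, so they differ by at most $a(3\lambda-a)=2\lambda^2$. Summing over $t_0<j\le t_r$ and using~\eqref{eq:area}, we get $r\lambda T/2\le3\lambda m+2\lambda^2$, and hence $r\le6(m+d)/T$. The charge in $S$ is therefore at most
\[
3m+2\lambda+2d(r+1)\le3m+4d+\frac{12d}{T}(m+d)\le\Bigl(4+\frac{12d}{T}\Bigr)(m+d).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conclusions}

We analyzed the Window Majority Algorithm with phases that depend only on the input. For $k=\lambda\le d$ and $T\ge6\lambda-3$, this gave the ratio $3+2d/\lambda$, which no analysis can improve by more than $1$. Indeed, on repetitions of $1^\lambda0^\lambda$, the algorithm eventually moves to node $b$ exactly at the end of each block $b^\lambda$. It then pays $2\lambda+2d$ per period, while staying at node $0$ costs $\lambda$. We leave open where the exact ratio lies between $2+2d/\lambda$ and $3+2d/\lambda$.

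\end{document}
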